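# A Short Proof of the Robustness and Convergence Guarantee of DP-BREM

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-BREM is a federated learning protocol of Gu, Li and Xiong that combines client momentum, centered clipping and central Gaussian noise. Its main guarantee says that Byzantine clients and privacy noise contribute additively to the aggregation error, and hence to the convergence rate. The existing proof uses nested bias–variance decompositions and then appeals to the convergence theorem of a non-private protocol. In this paper, we give a short, self-contained proof. The aggregation bound follows from one pointwise triangle inequality and the expansion of a square. The convergence rate then follows from a deterministic inequality that holds for arbitrary updates. The argument does not need the client momenta to be independent of each other or of the clipping center. With a clipping radius that the server computes from its previous output, it also removes the assumption that the center is accurate.

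## 1 Introduction

In federated learning (FL), a server trains a model from updates computed by clients on their own data. The updates can leak individual records, and malicious (Byzantine) clients can forge them. Differential privacy (DP) addresses the first threat with noise, and robust aggregation addresses the second by limiting each client's influence. The two defenses can interfere, because noise gives an attacker room to hide.

Gu, Li and Xiong [1] proposed DP-BREM to limit this interference. It builds on Learning From History (LFH) [2] and adds noise only after robust aggregation. Its main utility result consists of a one-round error bound [1, Theorem 2] and the resulting convergence rate [1, Theorem 3]:

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(\theta_{t-1})\|^2\lesssim\sqrt{\frac{\rho^2}{T}\cdot\frac{|\mathcal B|+(1+\sqrt d\sigma)/q}{n}}. \tag{1}
$$

Here $|\mathcal B|$ of the $n$ clients are Byzantine, $\rho^2$ is the gradient variance, $d$ is the dimension, $\sigma$ is the noise multiplier and $q$ is the client sampling rate.

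In this paper, we reprove both statements. The main idea is to avoid computing the mean and variance of the vectors clipped by the server. We bound only the length that clipping removes, which splits into a part due to the client and a part due to the center. Our contributions are:

1) We prove the aggregation bound with explicit constants and under weaker assumptions (Theorem 1).

2) We derive the rate (1) without the LFH convergence theorem and without a potential function (Theorem 2). No result of [1] or [2] is used.

3) We show that the same one-round lemma controls the clipping center when the radius is chosen adaptively (Theorem 3). This extension is not needed for the first two results.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $x_+=\max\{x,0\}$. The map $\mathsf{Clip}_C(v)=v\min\{1,C/\|v\|\}$ moves $v$ by exactly $(\|v\|-C)_+$. We use the standard inequality

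$$
(x-R)_+\le\min\{x,\ x^2/(4R)\}\qquad(x\ge0,\ R>0), \tag{2}
$$

whose second part follows from $(x-2R)^2\ge0$.

Fix $\beta\in[0,1)$ and let $\alpha=1-\beta$. The *momentum* of a sequence $(g_t)$ is the sequence $m_1=g_1$, $m_t=\beta m_{t-1}+\alpha g_t$.

### 2.2 The DP-BREM Protocol

In round $t$, honest client $i$ puts each record of its dataset $\mathcal D_i$ into a batch $\mathcal D_{i,t}$ with probability $p_i$. It computes

$$
\bar g_{t,i}=\frac1{p_i|\mathcal D_i|}\sum_{x\in\mathcal D_{i,t}}\mathsf{Clip}_{R_t}\big(\nabla\ell(x,\theta_{t-1})\big)
$$

and the momentum $\bar m_{t,i}$ of this sequence. We write $g_{t,i}$ and $m_{t,i}$ for the same quantities without clipping.

The server puts each client into a sample $\mathcal I_t$ independently with probability $q$. It draws $\xi_t\sim\mathcal N(0,R_t^2\sigma^2I_d)$ and sets

$$
\tilde m_t=\tilde m_{t-1}+\frac1{|\mathcal I_t|}\Big[\sum_{i\in\mathcal I_t}\mathsf{Clip}_{C_t}(\bar m_{t,i}-\tilde m_{t-1})+\xi_t\Big],\qquad\theta_t=\theta_{t-1}-\eta\tilde m_t. \tag{3}
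$$

Since (3) is undefined for an empty sample, we let the server redraw in that case.

## 3 Problem Statement and Motivation

### 3.1 Problem Statement

**Threat Model.** The honest set $\mathcal H$ and the Byzantine set $\mathcal B$ are fixed, with $\delta=|\mathcal B|/n<1/2$. Byzantine messages are arbitrary and may depend on all the randomness. Put

$$
\lambda=\frac{|\mathcal B|+\sqrt d\sigma/q}{n},\qquad\Lambda=\lambda+\frac1{qn}=\frac{|\mathcal B|+(1+\sqrt d\sigma)/q}{n}.
$$

If $|\mathcal B|=\sigma=0$, take $\lambda=1/(qn)$ instead, which only doubles $\Lambda$.

**Definition 1.** For $\rho>0$, random vectors $(u_i)_{i\in\mathcal H}$ are *$\rho$-regular* if, for all $i$ and all $j\ne i$,

$$
\mathbb E\|u_i\|^2\le\rho^2,\qquad\mathbb E\langle u_i,u_j\rangle=0,\qquad\mathbb E\big[\|u_i\|^2\|u_j\|^2\big]\le\rho^4.
$$

Independent centered vectors of variance at most $\rho^2$ are $\rho$-regular.

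**Assumptions.** For a single round we drop the index $t$ and write $y=\tilde m_{t-1}$ for the center. Let $\mu,\bar\mu$ be reference vectors. These vectors and the radius $C$ may be random, but they are determined, like $y$ and the honest momenta, before the server draws $\mathcal I$ and $\xi$.

- **(A1) Spread.** The families $(m_i-\mu)_{i\in\mathcal H}$ and $(\bar m_i-\bar\mu)_{i\in\mathcal H}$ are $\rho$-regular.
- **(A2) Record-level bias.** $\|\bar\mu-\mu\|_{L^2}\le\kappa/R$.
- **(A3) Center.** $\mathbb E\|y-\bar\mu\|^4\le\phi^4$.

All three follow from the assumptions in [1, Appendix F]. There, the raw and clipped momenta are i.i.d. with means $\mu,\bar\mu$ and variance at most $\rho^2$. Moreover $\|\bar\mu-\mu\|\le\kappa/R$, and $y$ is a fixed vector within distance $\phi$ of $\bar\mu$. To reach its $O(\cdot)$ form, [1] explicitly takes $\phi=O(\rho)$ and implicitly takes $\kappa=O(\rho^2)$.

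**Objectives.** We bound the distance from $\tilde m$ to the ideal aggregate $m^*=|\mathcal H|^{-1}\sum_{i\in\mathcal H}m_i$, and then prove (1).

The privacy accountant and the cryptographic protocol of [1] are separate results, which we neither use nor reprove. The accountant [1, Theorem 1] needs correction as printed. For $T=p_i=q=1$, the protocol is a Gaussian mechanism. When its noise equals its sensitivity, its exact Gaussian-DP parameter is $1$ [10], whereas the printed formula gives $(e^{1/2}-1)^{1/2}<1$.

### 3.2 Challenges and Baseline

The proof in [1] estimates the bias and variance of each honest vector after centered clipping. This requires those vectors to be independent. In a run of the protocol, however, they share a center that was computed from the same past gradients. Our pointwise bound separates the center from the clients before any expectation is taken, which shortens the calculation and removes this requirement.

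**Table 1: Comparison of the two proofs**

| Step | Proof in [1] | This paper |
|---|---|---|
| Honest clients | Bias, variance and contractivity of clipping | Length removed by clipping |
| Combining errors | Weighted inequalities with optimized weights | Triangle inequality |
| Center | Fixed vector | May depend on the momenta |
| Sample counts | Replaced by their means | Kept random |
| From one round to $T$ | LFH theorem, via a potential function | Lemmas 2 and 3 |

## 4 Convergence Analysis

### 4.1 Aggregation Error

We first state a bound that holds for every center and radius. Let $\gamma=\big\||\mathcal B\cap\mathcal I|/|\mathcal I|\big\|_{L^2}$ measure the Byzantine share of the sample.

**Lemma 1 (One Round).** *Suppose that $(\bar m_i-\bar\mu)_{i\in\mathcal H}$ is $\rho$-regular and $R=\rho/\sqrt\lambda$. With $a=\|y-\bar\mu\|$,*

$$
\|\tilde m-\bar\mu\|_{L^2}\le7\rho\sqrt\Lambda+\|(a+R-C)_+\|_{L^2}+\gamma\|a+C\|_{L^2}. \tag{4}
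$$

*Moreover, $\gamma\le\sqrt\Lambda$ and $\gamma R\le2\rho\sqrt\Lambda$.*

*Proof.* (Sketch) Clipping moves an honest message by at most $(\|\bar m_i-\bar\mu\|-R)_++(a+R-C)_+$. It leaves every Byzantine message within $a+C$ of $\bar\mu$. Appendix A averages these two bounds. ∎

**Theorem 1 (Aggregation Error).** *Assume (A1)–(A3), and take $R=\rho/\sqrt\lambda$ and $C=2R$. Then*

$$
\|\tilde m-m^*\|_{L^2}\le\Big(13\rho+\phi+\frac{\phi^2/4+\kappa}{\rho}\Big)\sqrt\Lambda.
$$

*In particular, $\mathbb E\|\tilde m-m^*\|^2=O(\rho^2\Lambda)$ when $\phi=O(\rho)$ and $\kappa=O(\rho^2)$.*

*Proof.* By (2) and (A3), the second term of (4) is at most $\phi^2/(4R)$. The third is at most $\gamma(\phi+2R)\le(\phi+4\rho)\sqrt\Lambda$. Now add $\|\bar\mu-\mu\|_{L^2}\le\kappa/R$ and $\|\mu-m^*\|_{L^2}\le\rho/\sqrt{|\mathcal H|}\le2\rho\sqrt\Lambda$, and use $1/R\le\sqrt\Lambda/\rho$. ∎

**Interpretation of Theorem 1.** This is the bound of [1, Theorem 2], with the same tuning. The informal display of that theorem has $\lambda$ in place of $\Lambda$. The two agree within a factor of two whenever $q|\mathcal B|+\sqrt d\sigma\ge1$. The extra sampling term appears in the formal version of that theorem and in (1), and the next example shows that it is necessary. For completeness, Appendix D also recovers the formal version with its exact constants.

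**Example 1 (The Sampling Term).** Take $d=1$, $\mathcal B=\emptyset$, $y=\mu=\bar\mu=0$ and $C\ge\rho/2$. Let $m_i=\bar m_i$ be i.i.d., equal to each of $\pm2C$ with probability $\rho^2/(8C^2)$ and to $0$ otherwise. Clipping halves every message, and expanding the square gives $\mathbb E|\tilde m-m^*|^2\ge\frac14\rho^2\,\mathbb E[1/|\mathcal I|]$. This lower bound stays fixed as $\sigma\to0$, although $\lambda\to0$.

### 4.2 Convergence Rate

From now on, $\rho^2$ bounds the variance of a single gradient. The loss $\ell$ has an $L$-Lipschitz gradient, and $\Delta=\ell(\theta_0)-\inf\ell<\infty$. Let $G_t=\nabla\ell(\theta_{t-1})$, let $M_t$ be the momentum of $(G_t)$, and put

$$
\rho_t^2=(\alpha+\beta^t)\rho^2.
$$

Two lemmas take us from one round to $T$ rounds. Both are proved in Appendix B.

**Lemma 2 (Momentum Noise).** *Suppose that, given the history before round $t$, the round-$t$ vectors $(\zeta_{t,i})_{i\in\mathcal H}$ are independent and centered, with variance at most $\rho^2$. Then their momenta at time $t$ are $\rho_t$-regular.*

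**Lemma 3 (Descent with Arbitrary Updates).** *Let $\eta=\alpha/(2L)$ and $\theta_t=\theta_{t-1}-\eta v_t$, for any vectors $v_t$. Then*

$$
\sum_{t=1}^T\|G_t\|^2\le\frac{4L\Delta}\alpha+2\sum_{t=1}^T\|v_t-M_t\|^2.
$$

Set $V=\rho^2\Lambda$ and $D=L\Delta+V$, and choose

$$
\alpha=\min\Big\{1,\sqrt{\frac D{VT}}\Big\},\qquad\eta=\frac\alpha{2L},\qquad R_t=\frac{\rho_t}{\sqrt\lambda}. \tag{5}
$$

**Theorem 2 (Convergence Rate).** *Suppose that, given the history, the honest gradients $g_{t,i}$ are independent, with mean $G_t$ and variance at most $\rho^2$. Run DP-BREM with (5) and $C_t=2R_t$. Suppose that (A1)–(A3) hold in every round with parameters $\rho_t$, $\kappa_t\le K\rho_t^2$ and $\phi_t\le K\rho_t$. Then, with $c_K=15+2K+K^2/4$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(\theta_{t-1})\|^2\le4c_K^2\left(\sqrt{\frac{D\rho^2}T\cdot\frac{|\mathcal B|+(1+\sqrt d\sigma)/q}n}+\frac DT\right),
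$$

*where the fraction with denominator $n$ is read as $\Lambda$ in the case $|\mathcal B|=\sigma=0$.*

*Proof.* Lemma 2, applied to $g_{t,i}-G_t$, gives $\|m_t^*-M_t\|_{L^2}\le\rho_t/\sqrt{|\mathcal H|}\le2\rho_t\sqrt\Lambda$. Hence $\|\tilde m_t-M_t\|_{L^2}\le c_K\rho_t\sqrt\Lambda$ by Theorem 1. Since $\sum_t\rho_t^2\le(\alpha T+1/\alpha)\rho^2$, Lemma 3 with $v_t=\tilde m_t$ yields

$$
\frac1T\sum_t\mathbb E\|G_t\|^2\le2c_K^2\Big(\frac D{\alpha T}+\alpha V\Big). \tag{6}
$$

If $\alpha<1$, the bracket equals $2\sqrt{DV/T}$. If $\alpha=1$, then $V\le D/T$ and the bracket is at most $2D/T$. ∎

**Interpretation of Theorem 2.** This is (1), with the constant and the higher-order term written out. Its hypotheses are those of the derivation in [1]: the gradient model of LFH, together with the one-round assumptions in every round. The constant $D$ is $O(L\Delta+\rho^2)$ when $\Lambda=O(1)$. The center assumption of [1] already forces $\Lambda=O(1)$ if $qn\ge1$ and $T\ge2$ (see the remark in Appendix B).

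**Remark: (A1) follows from the gradient model.** Suppose that the clipped gradients are also conditionally independent, with a common conditional mean $\bar G_t$ and variance at most $\rho^2$. Let $\bar M_t$ be the momentum of $(\bar G_t)$. Then Lemma 2 proves (A1) with $\mu=M_t$ and $\bar\mu=\bar M_t$. Thus there is no need to assume i.i.d. momenta, an assumption criticized in [6].

## 5 Removing the Assumption on the Center

Assumption (A3) concerns the protocol's own output. It can be dropped if the server adds the norm of its last output to the clipping radius, because the second term of (4) then vanishes.

**Theorem 3 (Convergence with an Adaptive Radius).** *Suppose that the clipped gradients are as in the preceding remark, and that $\gamma<1/2$. Run DP-BREM with (5), $\tilde m_0=0$ and $C_t=3R_t+\|\tilde m_{t-1}\|$. Then, with an absolute implied constant,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|G_t\|^2\le\frac{O(1)}{(1-2\gamma)^2}\left(\sqrt{\frac{DV}T}+\frac DT\right)+\frac4T\sum_{t=1}^T\mathbb E\|\bar M_t-M_t\|^2.
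$$

*Proof.* (Sketch) Lemma 1 becomes a linear recursion for the aggregation error, with factor $2\gamma$. The details are in Appendix C. ∎

**Interpretation of Theorem 3.** For $q=1$ we have $\gamma=\delta$, so every Byzantine minority is covered. For general $q$, it suffices that $\delta<1/4$ or that $\delta^2+3\delta/(qn)<1/4$, by (8) below.

The last term is the record-level bias. If $M_t$ and $\bar M_t$ satisfy (A2) with $\kappa_t=O(\rho_t^2)$, each summand is $O(\rho_t^2\lambda)$ and we recover (1). Here, as in [1], this assumption is a real restriction, because the radii $R_t$ become small for large $T$. It cannot simply be omitted.

**Example 2 (Record-Level Bias).** Take $d=1$, $\sigma=0$, $p_i=q=1$ and $\theta_0=\tilde m_0=0$. Every honest client holds the records $-z$ and $3z$, where $z\ge R_1$, with loss $(\theta-x)^2/2$. Byzantine clients send $0$. The two clipped gradients cancel in every round, so the model never moves, although $|\nabla\ell(0)|=z$.

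## 6 Related Work

Karimireddy et al. [2] introduced centered clipping with client momentum. The scalings of $\alpha$ and $\eta$ in (5) come from their analysis, and the scaling of $R$ comes from [1]. Their convergence proof, like that of Farhadkhani et al. [9], uses a potential function. Comparing stochastic momentum with the momentum of exact gradients is a known device; see Liu et al. [3]. Lemma 3 is a deterministic form of it.

Two pointwise analyses of centered clipping are close to ours. Shi et al. [4, Appendix A] treat one step from a center that lies within the empirical honest spread. Sharma et al. [5] verify a one-round bound for the case in which no honest vector is clipped. They iterate it under deterministic bounds on spread and drift, using the same kind of contraction as our Theorem 3. Lemma 1 allows unbounded honest messages, client sampling and DP noise.

Islamov et al. [6] and Xiang et al. [7] analyze different private and robust protocols for heterogeneous clients, which our results do not cover. Koloskova et al. [8] give tight bounds on the clipping bias that Example 2 illustrates.

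## 7 Conclusions

The utility guarantee of DP-BREM follows from a pointwise bound on what clipping removes, a moment recursion for momentum, and a deterministic descent inequality. The proof uses only pairwise moments of the honest momenta. With an adaptive radius, the record-level bias is the only quantity along the trajectory that remains to be controlled by assumption.

## A Proof of Lemma 1 (One Round)

**Sampling Weights.** Let $N=|\mathcal I|$ and $\nu=\|1/N\|_{L^2}$. For $N\ge1$ we have $N^{-2}\le6/((N+1)(N+2))$. The right side is decreasing in $N$, so discarding empty samples only lowers its mean. Therefore

$$
\nu^2\le\sum_{k=0}^n\frac{6\binom nkq^k(1-q)^{n-k}}{(k+1)(k+2)}=\sum_{k=0}^n\frac{6\binom{n+2}{k+2}q^{k+2}(1-q)^{n-k}}{(n+1)(n+2)q^2}\le\Big(\frac3{qn}\Big)^2.
$$

The weights $w_i=\mathbf 1\{i\in\mathcal I\}/N$ are exchangeable, with $\sum_iw_i=1$ and $\sum_iw_i^2=1/N\ge1/n$. Hence

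$$
\mathbb Ew_i=1/n,\qquad\mathbb Ew_i^2\le\nu/n,\qquad\mathbb Ew_iw_j\le1/n^2\quad(i\ne j). \tag{7}
$$

Since $\sum_{i\in\mathcal B}w_i\in[0,1]$, it follows that

$$
\gamma^2\le\min\{\delta,\ \delta(\delta+\nu)\}. \tag{8}
$$

As $\delta\le\lambda$ and $\delta+\nu\le3\Lambda$, this gives $\gamma\le\sqrt\Lambda$ and $\gamma R\le2\rho\sqrt\Lambda$.

**The Pointwise Bound.** Put $u_i=\bar m_i-\bar\mu$. By (3),

$$
\tilde m-\bar\mu=\sum_iw_i\big[y-\bar\mu+\mathsf{Clip}_C(\bar m_i-y)\big]+\xi/N.
$$

For a Byzantine client, the bracket has norm at most $a+C$. For an honest client, its distance from $u_i$ is

$$
(\|\bar m_i-y\|-C)_+\le(\|u_i\|-R)_++(a+R-C)_+.
$$

Consequently,

$$
\|\tilde m-\bar\mu\|\le\Big\|\sum_{i\in\mathcal H}w_iu_i\Big\|+\sum_{i\in\mathcal H}w_i(\|u_i\|-R)_++\frac{\|\xi\|}N+(a+R-C)_++(a+C)\sum_{i\in\mathcal B}w_i.
$$

**Taking Norms.** The last two terms give the last two terms of (4), since the weights are independent of $(a,C)$. For each of the first two terms, expand the square and use (7), together with the independence of the weights from the $u_i$.

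- In both squares, the diagonal terms contribute at most $\nu\rho^2$ in expectation.
- In the first square, the cross terms have mean zero.
- In the second square, they contribute at most $\rho^4/(4R)^2$, by (2) and regularity.

The first three terms therefore have total $L^2$ norm at most

$$
2\rho\sqrt\nu+\frac{\rho^2}{4R}+\nu\sqrt d\,\sigma R\le\Big(2\sqrt3+\frac14+3\Big)\rho\sqrt\Lambda\le7\rho\sqrt\Lambda,
$$

where we used $\nu\le3\Lambda$ and $\nu\sqrt d\sigma\le3\lambda$. ∎

## B Proofs of Lemmas 2 and 3 (Momentum Noise and Descent)

**Proof of Lemma 2.** Let $u_{t,i}$ be the momenta. The case $t=1$ is immediate, since $\rho_1=\rho$. For $t>1$, condition on the history. The $u_{t,i}$ are then independent, with means $\beta u_{t-1,i}$ and second moments at most $\beta^2\|u_{t-1,i}\|^2+\alpha^2\rho^2$. Taking expectations and using the induction hypothesis gives, for $i\ne j$,

$$
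\mathbb E\langle u_{t,i},u_{t,j}\rangle=0,\qquad\mathbb E\|u_{t,i}\|^2\le S,\qquad\mathbb E\big[\|u_{t,i}\|^2\|u_{t,j}\|^2\big]\le S^2,
$$

where $S=\beta^2\rho_{t-1}^2+\alpha^2\rho^2\le\beta\rho_{t-1}^2+\alpha^2\rho^2=\rho_t^2$. ∎

**Proof of Lemma 3.** Smoothness gives $\ell(\theta_t)\le\ell(\theta_{t-1})-\eta\langle G_t,v_t\rangle+\frac12L\eta^2\|v_t\|^2$. Substitute $2\langle G_t,v_t\rangle=\|G_t\|^2+\|v_t\|^2-\|v_t-G_t\|^2$, use $L\eta\le1/2$, and sum over $t$:

$$
\sum_t\|G_t\|^2+\frac12\sum_t\|v_t\|^2\le\frac{4L\Delta}\alpha+\sum_t\|v_t-G_t\|^2. \tag{9}
$$

The lag $s_t=G_t-M_t$ satisfies $s_1=0$ and $s_t=\beta(s_{t-1}+G_t-G_{t-1})$. Thus $\|s_t\|\le\beta\|s_{t-1}\|+\alpha\|v_{t-1}\|/2$, and by convexity

$$
\|s_t\|^2\le\beta\|s_{t-1}\|^2+\alpha\|v_{t-1}\|^2/4.
$$

Summing gives $\sum_t\|s_t\|^2\le\frac14\sum_t\|v_t\|^2$. Insert $\|v_t-G_t\|^2\le2\|v_t-M_t\|^2+2\|s_t\|^2$ into (9), and the terms in $\sum_t\|v_t\|^2$ cancel. ∎

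**Remark: the size of $\Lambda$.** Let $qn\ge1$ and $T\ge2$. In round 2, let $\bar\mu$ be either the mean of the clipped momentum, as in [1], or $\bar M_2$. In both cases $\|\bar\mu\|\le R_1$. The noise alone gives $\|\tilde m_1\|_{L^2}\ge\nu\sqrt d\sigma R_1$, and $\nu\ge1/\mathbb EN\ge1/(qn+1)$. So (A3) implies $\sqrt d\sigma/(2qn)-1\le K\sqrt\lambda$, which forces $\Lambda=O(1+K^2)$.

## C Proof of Theorem 3 (Adaptive Radius)

Record-level clipping gives $\|\bar G_t\|\le R_t$. Since $\beta\rho_{t-1}^2\le\rho_t^2$, we have $\beta R_{t-1}\le\sqrt\beta R_t$. By induction $\|\bar M_t\|\le2R_t$, because

$$
2\beta R_{t-1}+\alpha R_t\le(2\sqrt\beta+1-\beta)R_t\le2R_t.
$$

Set $\bar M_0=0$, $\rho_0^2=(\alpha+1)\rho^2$ and $R_0=\rho_0/\sqrt\lambda$. Then $a_t=\|\tilde m_{t-1}-\bar M_t\|$ satisfies

$$
a_t+R_t\le C_t,\qquad a_t+C_t\le2\|\tilde m_{t-1}\|+5R_t\le2\|\tilde m_{t-1}-\bar M_{t-1}\|+9R_{t-1}.
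$$

Let $e_t=\|\tilde m_t-\bar M_t\|_{L^2}$, so that $e_0=0$. By Lemma 2, we can apply Lemma 1 with $\bar\mu=\bar M_t$, and we obtain

$$
e_t\le7\rho_t\sqrt\Lambda+2\gamma e_{t-1}+9\gamma R_{t-1}\le2\gamma e_{t-1}+25\rho_{t-1}\sqrt\Lambda.
$$

The triangle inequality in $\mathbb R^T$ now gives

$$
\sum_{t=1}^Te_t^2\le\frac{625\,V(\alpha T+1/\alpha)}{(1-2\gamma)^2}.
$$

Apply Lemma 3 with $\mathbb E\|\tilde m_t-M_t\|^2\le2e_t^2+2\mathbb E\|\bar M_t-M_t\|^2$, and bound $D/(\alpha T)+\alpha V$ as after (6). ∎

## D The Explicit Bound for a Fixed Sample

This appendix is not used above. The formal version of [1, Theorem 2] assumes i.i.d. momenta and a fixed center with $\|y-\bar\mu\|\le\phi$ and $\|y-\mu\|\le\tau$. It fixes a sample of $h$ honest and $b$ Byzantine clients. With $s=b+\sqrt d\sigma$, it takes

$$
R=\frac{\rho+\phi}\phi\sqrt{\frac{2\kappa h}s},\qquad C=\frac{\phi^2R}\kappa,
$$

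and its derivation uses $C\le R$. Its conclusion is

$$
\|\tilde m-m^*\|_{L^2}\le\frac{2sR+\sqrt h(\rho+\phi)+b\tau}{h+b}+\frac\rho{\sqrt{|\mathcal H|}}. \tag{10}
$$

To match these constants, we keep the decomposition of [1] and shorten it with (2). The honest vectors $Z_i=y+\mathsf{Clip}_C(\bar m_i-y)$ are independent. They have variance at most $\rho^2$, because projection onto a ball is 1-Lipschitz. By (2), $\|\mathbb EZ_i-\bar\mu\|\le(\rho^2+\phi^2)/(4C)$. The triangle inequality gives

$$
(h+b)\|\tilde m-\mu\|_{L^2}\le\sqrt h\,\rho+h\Big(\frac{\rho^2+\phi^2}{4C}+\frac\kappa R\Big)+\big(bC+\sqrt d\sigma R\big)+b\tau.
$$

Since $\kappa/R=\phi^2/C$, the second term is at most $2h(\rho+\phi)^2/C=sR$. The third is also at most $sR$. Dividing by $h+b$ and adding $\|\mu-m^*\|_{L^2}\le\rho/\sqrt{|\mathcal H|}$ proves (10). ∎
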